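# Second-Order Bounds for the Chi-Square Inflation Factor of Robust Wald-type Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Wald-type tests standardize an estimator by its covariance matrix under the model. For the tests based on the density power divergence, the resulting chi-square inflation factor departs from one at first order in the contamination proportion $\varepsilon$. We determine how far this can be improved by changing the estimator. In a regular model, a smooth bounded M-estimator that is inefficient in every direction can be corrected, without altering its influence function at the model, so that the inflation factors of all hypotheses are $1+O(\varepsilon^2)$. For a scalar parameter the factor can be made exactly one near the model. With $p\ge2$ parameters and a complete Fisher metric, no Hellinger-smooth estimator whose efficiency is bounded away from zero reduces the two-sided error to $o(\varepsilon^2)$ throughout the model. For a normal mean with $p\ge2$ and efficiency at least $e$, the best second-order coefficient among smooth estimators is exactly $1/\{16(1-e)\}$ on Hellinger neighbourhoods. On gross-error neighbourhoods it is of order $\sqrt p/(1-e)$ when $e\ge1/2$.

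## 1 Introduction

A test can be trusted with contaminated data only if its null distribution stays close to the one that supplies the critical value. For a Wald-type statistic this may fail in two ways: contamination can shift the estimator, and it can change the estimator's covariance matrix. The first effect is governed by the influence function, and optimal bounded-influence tests were derived by Heritier and Ronchetti (1994).

Ghosh, Mandal, Martín and Pardo (2016) studied both effects for the tests of Basu et al. (2016), which use the minimum density power divergence estimator (MDPDE). They measured the second by the chi-square inflation factor (CSIF), a notion used earlier by Lindsay (1994) for disparity tests. Their robustness criterion is that the derivative of the CSIF in the contamination proportion $\varepsilon$ be bounded.

This derivative is a form of the change-of-variance function of Rousseeuw (1981). That function has been extended to regression and scale (Ronchetti and Rousseeuw, 1985; Genton and Rousseeuw, 1995) and applied to test statistics (Avella-Medina, 2021). Its optimality theory is of first order and concerns classical M-estimators. At the normal location model, for example, an M-estimator with an odd score has change-of-variance sensitivity at least 2, the value of the median (Hampel et al., 1986, Section 2.5). Recent optimality results for divergence estimators (Roy et al., 2026) also work within a prescribed class. We know of no general method that removes the first-order term, and of no lower bound on the inflation that covers general estimators.

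This paper provides both. Under the conditions of Theorem 1 the first-order term can be removed at no cost in contiguous power. Under those of Corollary 4, which require $p\ge2$, the second-order term cannot be removed by any smooth estimator. When both sets of conditions hold, as they do for the multivariate normal model, the optimal order is $\varepsilon^2$ for the inflation factors and $\varepsilon^4$ for the limit distribution under a simple null. For a normal mean we also find the best coefficient.

The method is geometric. Square roots of densities lie on a sphere (Rao, 1945), and an asymptotic covariance matrix is a Gram matrix of gradients on it (see, e.g., Mukhin, 2018). An estimator with no inflation would be a Riemannian submersion, and O'Neill (1966) showed that such maps cannot decrease curvature. Our lower bounds rest on a version of his formula for approximate submersions, combined with Fisher consistency, which produces the factor $1/(1-e)$. Related obstructions are known for map projections (Milnor, 1969) and for covariance stabilizing transformations within a model (Holland, 1973). Our corrections adapt the classical construction of normal coordinates and, for $p=1$, the method of characteristics.

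Section 2 fixes the notation. The corrected tests appear in Section 3, the lower bounds in Section 4, and their sharpness in Section 5. Examples, the tuning parameter and the scope of the results are discussed in Sections 6–8. Proofs are in the Appendix.

## 2 Preliminaries

Let $\{F_\theta:\theta\in\Theta\}$ have positive densities $f_\theta$ with respect to a measure $\mu$, where $\Theta\subset\mathbb R^p$ is open and connected. Let $\mathbb S$ be the sphere of radius 2 in $L^2(\mu)$. A point $s\in\mathbb S$ represents the distribution $G_s$ with density $s^2/4$. Throughout, the model is *regular*, meaning that $\theta\mapsto s_\theta=2\sqrt{f_\theta}$ is a $C^\infty$ embedding. The score is $u_\theta$ and the Fisher information is $\mathcal I(\theta)$. We write $\|G-F\|$ for the total variation norm and
$$\rho(G,F)=2\Big\{\int(\sqrt{dG}-\sqrt{dF})^2\Big\}^{1/2}$$
for the Hellinger distance, scaled to match the Fisher information. Note that $\|G-F\|\le\rho(G,F)$.

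### 2.1 Two Classes of Functionals

The lower bounds concern the following class. A Fisher consistent functional $T$ is *smooth* if $s\mapsto T(G_s)$ is $C^\infty$ on a neighbourhood of the model in $\mathbb S$, with gradient $\frac12s\,\mathcal{IF}(\cdot,T,G_s)$. The Gram matrix of the gradients is the asymptotic covariance matrix
$$\Sigma_T(G)=\int\mathcal{IF}(x,T,G)\,\mathcal{IF}^T(x,T,G)\,dG(x).$$
Put $\Sigma(\theta)=\Sigma_T(F_\theta)$. Fisher consistency gives $E_\theta[\mathcal{IF}\,u_\theta^T]=I$, and hence $\Sigma(\theta)\ge\mathcal I^{-1}(\theta)$. We say that $T$ has *efficiency at least* $e\in(0,1)$ if $e\Sigma(\theta)\le\mathcal I^{-1}(\theta)$ for all $\theta$.

The constructions use a narrower class. Consider equations $\int\Psi(x,\lambda)\,dG(x)=0$ in an unknown $\lambda\in\mathbb R^N$, where $N$ may exceed $p$. Assume that $\lambda\mapsto\Psi(\cdot,\lambda)$ is a $C^\infty$ map into the bounded functions with the supremum norm. Assume also that along the model there is a smooth branch of roots with nonsingular Jacobian. By the implicit function theorem, the branch extends to a $C^\infty$ function $\lambda(G)$ on a total variation neighbourhood of the model. A smooth function of such a $\lambda(G)$ is called a *regular M-functional*.

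A Fisher consistent regular M-functional is smooth and has bounded influence. Its consistent empirical version is asymptotically normal with covariance $\Sigma_T(G)$ (Huber, 1967). An example is the MDPDE with $\beta>0$ in the normal models, taken as the local root of its estimating equation.

### 2.2 Inflation Factors for Simple and Composite Hypotheses

Suppose that $\sqrt n(\hat\theta-T(G))\to\mathcal N(0,\Sigma_T(G))$. The Wald-type statistics for $\theta=\theta_0$ and for $m(\theta)=0$ are
$$W_n^0=n(\hat\theta-\theta_0)^T\Sigma^{-1}(\theta_0)(\hat\theta-\theta_0),\qquad W_n=n\,m^T(M^T\Sigma M)^{-1}m\,\big|_{\hat\theta},\tag{1}$$
where $M=\partial m^T/\partial\theta$ has full column rank. If $T(G)$ satisfies the hypothesis, each statistic converges to a weighted sum of independent $\chi^2_1$ variables. The CSIF is the mean of the weights (Ghosh et al., 2016, Section 5). Define
$$\Omega(G)=\Sigma^{-1/2}(T(G))\,\Sigma_T(G)\,\Sigma^{-1/2}(T(G))-I.$$
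The weights $c_1,\dots,c_p$ of $W_n^0$ are the eigenvalues of $I+\Omega(G)$, and they do not depend on the parametrization. Let $\bar c(G)$ be their mean, and put
$$\Delta_T(G)=\max_i|c_i-1|,\qquad d_T(G)=\sup_y\Big|P\Big(\sum_ic_iZ_i^2\le y\Big)-P(\chi_p^2\le y)\Big|,$$
with $Z_i$ independent standard normal.

The weights of $W_n$ lie between $\min c_i$ and $\max c_i$, and each extreme is attained by one linear restriction. Thus $\Delta_T(G)$ is the largest value of $|\mathrm{CSIF}-1|$ over the hypotheses that are true at $G$. For the worst restriction, the error in the asymptotic level has the same order as $\Delta_T(G)$.

With $G_{\varepsilon,H}=(1-\varepsilon)F_\theta+\varepsilon H$, the second-order coefficients are
$$\kappa_H(T)=\sup_\theta\limsup_{G\to F_\theta}\frac{\Delta_T(G)}{\rho^2(G,F_\theta)},\qquad \kappa_C(T)=\sup_\theta\limsup_{\varepsilon\to0}\sup_H\frac{\Delta_T(G_{\varepsilon,H})}{\varepsilon^2}.$$
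Our lower bounds use only distributions with densities. Our upper bounds hold for all distributions, including point contamination.

For the MDPDE of a normal mean with $\beta>0$, symmetric contamination tending to infinity gives $c_i\to1/(1-\varepsilon)$. Its inflation is therefore of first order, and $\kappa_C=\infty$.

## 3 Wald-type Tests without First-Order Inflation

**Theorem 1.** *Let $T_0$ be a Fisher consistent regular M-functional such that $\Sigma(\theta)-\mathcal I^{-1}(\theta)$ is positive definite for all $\theta$. There is a Fisher consistent regular M-functional $T$, with the same influence function at every $F_\theta$, such that for each $\theta$, as $\tau=\|G-F_\theta\|\to0$,*
$$\Delta_T(G)=O(\tau^2),\qquad \bar c(G)=1+O(\tau^4),\qquad d_T(G)=O(\tau^4).$$

**Proof.** See Appendix A.2. ∎

The condition on $\Sigma$ is automatic when no nonzero linear combination of the scores is essentially bounded. Indeed, $v^T\Sigma v=v^T\mathcal I^{-1}v$ forces $v^T\mathcal{IF}=v^T\mathcal I^{-1}u_\theta$. So the theorem applies to the MDPDE with any $\beta>0$ in normal models with unknown mean, covariance matrix, or both.

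The contiguous power and the level and power influence functions depend on the estimator only through its influence function at the model. The correction leaves all of them unchanged, while the derivative of the CSIF becomes zero for every hypothesis and every outlier.

For a scalar parameter the inflation can be removed altogether.

**Theorem 2.** *If $p=1$, the functional in Theorem 1 can be chosen so that its CSIF equals one for every $G$ in a total variation neighbourhood of the model.*

**Proof.** See Appendix A.3. ∎

This does not contradict the classical bound for location M-estimators, because $T$ is defined jointly with auxiliary parameters.

## 4 Lower Bounds for the Inflation Factor

The matrix $\Sigma^{-1}(\theta)$ in (1) defines a Riemannian metric on $\Theta$, which we call the *Wald metric*. Its scalar curvature divided by $p(p-1)$ is the mean sectional curvature $\bar K$.

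**Theorem 3.** *Let $p\ge2$, and let $T$ be smooth with efficiency at least $e$. If $K$ is any sectional curvature of the Wald metric, and $\bar K$ is its mean sectional curvature at any point, then*
$$\kappa_H(T)\ge\frac{1-4K}{16(1-e)},\qquad \kappa_C(T)\ge\frac{1-4K}{32(1-e)},\qquad \kappa_C(T)\ge\frac{(\sqrt p-1)(1-4\bar K)}{24(1-e)}.$$

**Proof.** See Appendix A.4. ∎

The curvature depends on the estimator, but global geometry limits it. This gives bounds that involve neither the model nor any equivariance assumption.

**Corollary 4.** *Let $p\ge2$, let the Fisher metric on $\Theta$ be complete, and let $T$ be smooth with efficiency at least $e$. Then*
$$\kappa_H(T)\ge\frac1{16(1-e)},\qquad \kappa_C(T)\ge\frac1{32(1-e)}.$$
*There are a fixed $\theta$ and a fixed $H$ for which*
$$\liminf_{\varepsilon\to0}\varepsilon^{-2}\Delta_T(G_{\varepsilon,H})>0,\qquad \liminf_{\varepsilon\to0}\varepsilon^{-4}d_T(G_{\varepsilon,H})>0.$$
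*In a location model with $\Theta=\mathbb R^p$ we also have $\kappa_C(T)\ge(\sqrt p-1)/\{24(1-e)\}$.*

**Proof.** See Appendix A.5. ∎

The Fisher metric is complete whenever a group of transformations acts transitively on the model. This covers regular location and location-scale families and the full multivariate normal family.

## 5 Sharpness of the Bounds

### 5.1 The Normal Mean

In the model $\mathcal N(\theta,I)$, the MDPDE $T_\beta$ has influence function $e^{-1/2}\psi(x-\theta)$ and efficiency $e$, where
$$\psi(x)=(1+2\beta)^{(p+2)/4}\,x\exp(-\beta|x|^2/2),\qquad e=\Big\{1-\frac{\beta^2}{(1+\beta)^2}\Big\}^{(p+2)/2}.\tag{2}$$
Each $e\in(0,1)$ corresponds to exactly one $\beta>0$.

**Theorem 5.** *Consider the normal mean with $p\ge2$, and take infima over all smooth functionals with efficiency at least $e$.*

1. *For $0<e<1$,*
$$\inf_T\kappa_H(T)=\frac1{16(1-e)}.$$
2. *There is an absolute constant $C_0$ such that, for $1/2\le e<1$,*
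$$\frac{\sqrt p-1}{24(1-e)}\le\inf_T\kappa_C(T)\le\frac{C_0\sqrt p}{1-e}.$$

*Both statements remain true if $T$ is restricted to translation equivariant regular M-functionals having the influence function of $T_\beta$ at the model.*

**Proof.** See Appendix A.6. ∎

### 5.2 Estimators Tuned to the Neighbourhood

The coefficients above describe one estimator as the neighbourhood shrinks. One might hope to do much better with a different estimator for each radius. For equivariant estimators of a normal mean, the next result limits the gain to a factor of six.

In a location model, let $V(r,e)$ be the infimum of $\sup\{\Delta_T(G):\rho(G,F_0)\le r\}$ over translation equivariant $T$ that have efficiency at least $e$ and are smooth on a neighbourhood of this ball.

**Theorem 6.** *In a regular location model with $p\ge2$, we have $V(r,e)\ge r^2/96$ for $0<r\le2$, and*
$$\liminf_{r\to0}\frac{V(r,e)}{r^2}\ge\frac1{96(1-e)}.$$
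*For the normal mean, the upper limit is at most $1/\{16(1-e)\}$.*

**Proof.** See Appendix A.7. ∎

## 6 Examples

### 6.1 An Explicit Test for a Normal Mean

With $\psi$ and $e$ as in (2), let
$$b(x)=\tfrac12\{\psi(x)\psi^T(x)+I\}-e^{-1/2}D\psi(x).\tag{3}$$
Fix $0<\gamma<\beta$. Let $\zeta$ be the difference of the influence functions of $T_\beta$ and $T_\gamma$ at $F_0$, scaled so that $E_0[\zeta\psi^T]=I$. Define
$$\tilde\theta=\hat\theta_\beta-e^{-1/2}\Big\{\frac1n\sum_{i=1}^nb(X_i-\hat\theta_\beta)\Big\}\Big\{\frac1n\sum_{i=1}^n\zeta(X_i-\hat\theta_\beta)\Big\}.$$
By Step 1 of Appendix A.6, all Wald-type tests based on $\tilde\theta$ have CSIF $1+O(\varepsilon^2)$, uniformly in the contaminating distribution. They have the same contiguous power as the tests based on the MDPDE $\hat\theta_\beta$.

### 6.2 Normal and Weibull Location-Scale Models

For an equivariant estimator of a location $\nu$ and a scale $\sigma$, we have $\Sigma(\nu,\sigma)=\sigma^2\Sigma(0,1)$. Let $\omega$ be the asymptotic variance of $\log\hat\sigma$. A linear change of coordinates turns the Wald metric into $(d\nu'^2+d\sigma^2)/(\omega\sigma^2)$, which has curvature $-\omega$. For a smooth estimator with efficiency at least $e$, Theorem 3 therefore gives
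$$\kappa_H(T)\ge\frac{1+4\omega}{16(1-e)}.$$
By the information inequality, the numerator is at least 3 in the normal model. It is at least $1+24/\pi^2$ in the two-parameter Weibull model, which is a location-scale model for $\log X$.

## 7 On the Role of the Tuning Parameter

The usual choice of $\beta$ balances contiguous power against gross-error sensitivity. Theorem 5 adds a second trade-off, which no smooth correction avoids. For a normal mean, the optimal $\kappa_H$ grows like $1/\{8(p+2)\beta^2\}$ as $\beta\to0$. Table 1 gives some values.

**Table 1.** Efficiency and optimal coefficient for a bivariate normal mean.

| $\beta$ | 0.1 | 0.3 | 0.5 | 1 |
|---|---|---|---|---|
| $e$ | 0.984 | 0.896 | 0.790 | 0.563 |
| $\inf\kappa_H$ | 3.797 | 0.603 | 0.298 | 0.143 |

## 8 Concluding Remarks

Under our regularity conditions, first-order inflation is a removable feature of an estimator. With two or more parameters, the second-order inflation is forced by the curvature of the space of distributions.

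The results concern statistics of the form (1), with a model-based covariance matrix, and do not restrict tests that use a sandwich estimate. The lower bounds count conservative and liberal errors alike. This is necessary: the choice $\eta=1/4$ in Appendix A.6 gives $\max c_i\le1+O(\varepsilon^3)$. We have not determined the exact gross-error constant, the size of the neighbourhood in Theorem 2, or the finite-sample behaviour of the corrections.

## A Appendix

### A.1 Auxiliary Results

Let $\mathcal A$ be the set of real regular M-functionals. By stacking estimating equations, $\mathcal A$ is closed under smooth functions of finitely many elements. It also contains $\int g(x,\lambda(G))\,dG$ whenever $\lambda\mapsto g(\cdot,\lambda)$ is smooth into the bounded functions.

The influence function of $a=\Phi(\lambda)$ is $-D\Phi(\lambda)J^{-1}\Psi(x,\lambda)$, where $J=\int\partial_\lambda\Psi\,dG$ has entries in $\mathcal A$. Hence $\int\mathcal{IF}(x,a,G)\mathcal{IF}(x,a',G)\,dG$ belongs to $\mathcal A$ whenever $a$ and $a'$ do.

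These functionals are $C^\infty$ on the signed measures of mass one near the model. Let $\mathcal A_k$ consist of those that are $O(\tau^k)$ there, for every $\theta$, where $\tau=\|G-F_\theta\|$. Thus $\mathcal A_1$ consists of those vanishing on the model. By Taylor's theorem, $a\in\mathcal A_k$ implies $\sup_x|\mathcal{IF}(x,a,G)|=O(\tau^{k-1})$.

**Lemma 7.** *Let $\delta_i=c_i-1$ satisfy $|\delta_i|\le1/2$. There is a constant $A$, depending only on $p$, such that*
$$A^{-1}\sum_i\delta_i^2\le d_T\le A\Big(\Big|\sum_i\delta_i\Big|+\sum_i\delta_i^2\Big).$$

**Proof.** The probability $P(\sum c_iZ_i^2\le y)$ is the integral of the $\mathcal N(0,\operatorname{diag}c)$ density over a centred ball. Its first two derivatives in $c$ are bounded uniformly in $y$, and its first partial derivatives at $c=(1,\dots,1)$ are equal. Taylor's theorem gives the upper bound.

The Laplace transforms of the two laws at $t>0$ differ by at most $d_T$. Their ratio is $\prod_i(1+x\delta_i)^{-1/2}$, with $x=2t/(1+2t)$. Hence $g(x)=\sum_i\log(1+x\delta_i)$ is $O(d_T)$ at $x=1/4$ and $x=1/2$. The lower bound follows from
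$$2g(1/4)-g(1/2)=\sum_i\log\Big(1+\frac{\delta_i^2}{16+8\delta_i}\Big).\qquad∎$$

### A.2 Proof of Theorem 1

For a Fisher consistent regular M-functional $T$, put
$$\psi(x,G)=\Sigma^{-1/2}(T(G))\,\mathcal{IF}(x,T,G),\qquad L_ia(G)=\int\psi_i(x,G)\,\mathcal{IF}(x,a,G)\,dG.$$
Each $L_i$ obeys the chain rule and maps $\mathcal A_k$ into $\mathcal A_{k-1}$.

Let $k\ge1$ and $q\in\mathcal A_{k+1}^p$. Replacing $T$ by $T+\Sigma^{1/2}(T)q$ preserves Fisher consistency and the influence function at the model. It changes $\psi$ into $\psi+\mathcal{IF}(\cdot,q,G)+O(\tau^{k+1})$. Since $I+\Omega=\int\psi\psi^TdG$, the new matrix is
$$\Omega_{ij}+L_iq_j+L_jq_i\pmod{\mathcal A_{k+1}}.\tag{4}$$

*Step 1: auxiliary functionals.* We construct $z\in\mathcal A_1^p$ with $L_iz_j=\delta_{ij}$ on the model. The vector $g_\theta=\psi(\cdot,F_\theta)-\Sigma^{1/2}u_\theta$ has covariance $\Sigma^{1/2}\mathcal I\Sigma^{1/2}-I$, which is positive definite. Given $\theta_0$, a sufficiently high truncation $h$ of $g_{\theta_0}$ therefore makes $E_\theta[hg_\theta^T]$ invertible near $\theta_0$. The function
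$$\zeta(\cdot,\theta)=(E_\theta[hg_\theta^T])^{-1}(h-E_\theta h)$$
satisfies $E_\theta\zeta=0$ and $E_\theta[\zeta g_\theta^T]=I$. A partition of unity gives such a $\zeta$ on all of $\Theta$.

Put $z(G)=\int\zeta(x,T_0(G))\,dG$. At $F_\theta$ its influence function is $\zeta-E_\theta[\zeta u_\theta^T]\Sigma^{1/2}\psi$. The covariance of this with $\psi$ is $E_\theta[\zeta g_\theta^T]=I$, as required.

*Step 2: the first-order term.* For arrays $y_{ij}$ and $a_{ijk}$ symmetric in $i,j$, define
$$\Pi_i(z;y,a)=\frac12\sum_jy_{ij}z_j+\frac14\sum_{j,k}(a_{ijk}+a_{ikj}-a_{jki})z_jz_k.$$
Differentiation gives
$$\frac{\partial\Pi_i}{\partial z_j}+\frac{\partial\Pi_j}{\partial z_i}=y_{ij}+\sum_ka_{ijk}z_k.\tag{5}$$
For $T_0$, take $a_{ijk}=L_k\Omega_{ij}$ and $y_{ij}=\Omega_{ij}-\sum_ka_{ijk}z_k$. Both $y_{ij}$ and all $L_ly_{ij}$ vanish on the model. Thus $q=-\Pi(z;y,a)$ lies in $\mathcal A_2^p$, and (5) gives $L_iq_j+L_jq_i=-\Omega_{ij}$ modulo $\mathcal A_2$. By (4), the corrected functional has $\Omega_{ij}\in\mathcal A_2$.

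*Step 3: the trace.* Suppose that $\omega=\operatorname{tr}\Omega\in\mathcal A_k$ with $k\ge2$. Take $q_i=0$ for $i>1$ and
$$q_1=-\frac12\sum_{j=0}^k\frac{(-1)^jz_1^{j+1}}{(j+1)!}L_1^j\omega\in\mathcal A_{k+1}.$$
Since $L_1z_1-1\in\mathcal A_1$, the sum telescopes under $L_1$, and $2L_1q_1=-\omega$ modulo $\mathcal A_{k+1}$. By (4), the new trace lies in $\mathcal A_{k+1}$, and all entries remain in $\mathcal A_2$. Applying this for $k=2$ and $k=3$ gives $\bar c-1=O(\tau^4)$. Lemma 7 now gives $d_T=O(\tau^4)$. ∎

### A.3 Proof of Theorem 2

Reparametrize by arc length in the Wald metric, so that $\Sigma\equiv1$. Take $z$ from Step 1 above. Choose a stacked system $(\Psi,\lambda)$ such that $T_0$ and $z$ are functions of $\lambda$, and their influence functions are linear combinations of components of $\Psi(x,\lambda)$ with coefficients smooth in $\lambda$. Call these influence functions $\psi(x,\lambda)$ and $\phi(x,\lambda)$. On the model, $E\psi^2=E\psi\phi=1$.

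Introduce two real unknowns $a$ and $t$, and put
$$\nu=\psi+a\phi,\qquad w=\cos(t/2)+\nu\sin(t/2).$$
For small $t$, $w$ is bounded away from zero. Consider the equations
$$\int\Psi\,w^{-2}dG=0,\qquad z(\lambda)=0,\qquad \int(\nu^2-1)w^{-2}dG=0.$$
At $G=F_\theta$ they have the root $(\lambda,a,t)=(\lambda(F_\theta),0,0)$.

Let $(\dot\lambda,\dot a,\dot t)$ lie in the kernel of the Jacobian there. The first equation gives $\dot\lambda=-\dot t\,E[\mathcal{IF}(\cdot,\lambda,F_\theta)\psi]$. The second then gives $\dot t=0$, so $\dot\lambda=0$, and the third gives $2\dot a=0$. Hence $T=T_0(\lambda)+t$ is a Fisher consistent regular M-functional. Linearizing the first equation under contamination at $x$ shows that its influence function at the model is $\psi(x)-\dot t+\dot t=\psi(x)$.

Let $dG'=w^{-2}dG$. The equations give $\int\nu\,dG'=0$ and $\int\nu^2dG'=\int dG'$. Therefore $\int dG'=\int w^2dG'=1$. Near the model, local uniqueness gives $\lambda=\lambda(G')$, so $z(G')=0$ and $T(G)=T_0(G')+t$.

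Now vary $G$ along $(1+\varepsilon h)G$, with $h$ bounded and centred. In $L^2(G)$, put $s=2\sqrt{1+\varepsilon h}$, $s'=s/w$ and $N=\nu s'/2$. Along the path, $\|s'\|=2$, $\|N\|=1$, $\langle s',N\rangle=0$, and
$$s=\cos(t/2)\,s'+2\sin(t/2)\,N.$$
The vector $Y=-\frac12\sin(t/2)s'+\cos(t/2)N$ has norm one and is orthogonal to $s$. Differentiating in $\varepsilon$ and using $\langle s',\dot N\rangle=-\langle\dot s',N\rangle$, we obtain
$$\langle Y,\dot s\rangle=\dot t+\langle N,\dot s'\rangle=\dot t+\frac{d}{d\varepsilon}T_0(G')+a\frac d{d\varepsilon}z(G')=\dot T.$$
At $\varepsilon=0$ we have $\dot s=h$. So $\mathcal{IF}(\cdot,T,G)=Y$ in $L^2(G)$, and $\Sigma_T(G)=1$. ∎

### A.4 Proof of Theorem 3

Fix $\theta$ and use normal coordinates of the Wald metric centred there. Then
$$\Sigma(y)=I+\tfrac13R(y)+O(|y|^3).$$
Here $R$ is quadratic in $y$ and $R(y)y=0$. For orthonormal $v$ and $y$, $v^TR(y)v$ is the sectional curvature of their span.

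Identify a tangent vector $a\sqrt{f_\theta}$ at $s_\theta$ with the centred function $a\in L^2(F_\theta)$. The gradients $\psi_i=\nabla T_i(s_\theta)$ are orthonormal. Let $B_{ij}$ be the covariant derivative of $\nabla T_i$ in the direction $\psi_j$. Write $\psi_t=t^T\psi$ and $B(v,t)=\sum v_it_jB_{ij}$. Differentiating the Gram matrix gives
$$\nabla\Omega_{ij}(s_\theta)=B_{ij}+B_{ji}.\tag{6}$$

**Lemma 8.** *Suppose that $\nabla\Omega(s_\theta)=0$, and let $2S$ be the Hessian of $\Omega$ there, a matrix-valued bilinear form. There is a homogeneous cubic map $C:\mathbb R^p\to\mathbb R^p$ such that*
$$v^TS(\psi_t,\psi_t)v=2v^TDC(t)v+\tfrac14\{|t|^2|v|^2+(t^Tv)^2\}+\|B(v,t)\|^2-\tfrac13v^TR(t)v.\tag{7}$$
*For $i\ne j$, with $K_{ij}$ the curvature of the corresponding coordinate plane,*
$$S_{ii}(\psi_j,\psi_j)+S_{jj}(\psi_i,\psi_i)-2S_{ij}(\psi_i,\psi_j)=\tfrac14-K_{ij}+3\|B_{ij}\|^2.\tag{8}$$

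When $S=0$, identity (8) is O'Neill's formula.

**Proof.** The array $\langle B_{ij},\psi_k\rangle=\nabla^2T_i(\psi_j,\psi_k)$ is symmetric in $j,k$. By (6) it is antisymmetric in $i,j$. It therefore vanishes.

Parametrize a great sphere by
$$\sigma(t)=\frac{s_\theta+\psi_t\sqrt{f_\theta}}{\sqrt{1+|t|^2/4}}.$$
Its inverse metric is $\Gamma(t)=(1+|t|^2/4)(I+tt^T/4)$. The second derivatives of $\sigma$ at $0$ are normal to $\mathbb S$. Hence $\varphi=T\circ\sigma$ has no quadratic term, and $\varphi(t)=t+C(t)+O(|t|^4)$.

Split the gradient of $v^TT$ at $\sigma(t)$ into two parts. The part tangent to the great sphere has squared norm $v^TD\varphi\,\Gamma\,D\varphi^Tv$. The orthogonal part is $B(v,t)+O(|t|^2)$. Adding the squared norms and standardizing by $\Sigma(\varphi(t))$ proves (7).

Let $t=(\cos\alpha,\sin\alpha)$ in the $(i,j)$ plane, and let $v=dt/d\alpha$. Consider
$$3\,v^TS(\psi_t,\psi_t)v-t^TS(\psi_t,\psi_t)t.\tag{9}$$
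The averages of $\cos^4\alpha$ and $\cos^2\alpha\sin^2\alpha$ are $3/8$ and $1/8$, so the average of (9) over $\alpha$ is the left side of (8).

Now substitute (7) into (9). Since $DC(t)t=3C(t)$, the terms containing $C$ equal
$$6\{v^TDC(t)v-t^TC(t)\}=6\frac d{d\alpha}\{v^TC(t)\},$$
which averages to zero. Since $B(t,t)=0$ and $B(v,t)=-B_{ij}$, the other terms sum to $\frac34-\frac12+3\|B_{ij}\|^2-K_{ij}$. ∎

We turn to the theorem. Let $\kappa\le\kappa_C$ be the supremum of $\liminf_{\varepsilon\to0}\varepsilon^{-2}\Delta_T(G_{\varepsilon,H})$ over all $\theta$ and all $H$ with bounded $h=dH/dF_\theta$. We prove the gross-error bounds for $\kappa$.

There is nothing to prove when the coefficient in question is infinite. The path $G_{\varepsilon,H}$ has velocity $h-1$, and these velocities span a dense subspace of the tangent space. So if either $\kappa$ or $\kappa_H$ is finite, $\nabla\Omega$ vanishes along the whole model. Differentiating along the model gives $S(u_{\theta,j},\cdot)=0$. Thus we may replace $\psi$ in the arguments of $S$ by
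$$\chi=\psi-\mathcal I^{-1}u_\theta,\qquad\text{where}\qquad E[\chi\chi^T]=I-\mathcal I^{-1}\le(1-e)I.\tag{10}$$
Write $S[a]=S(a,a)$, and use the operator norm for matrices. By (8) and (9),
$$\tfrac14-K\le4\max_{|t|=1}\|S[t^T\chi]\|.\tag{11}$$

*First bound.* Since $\rho(G_s,F_\theta)\le\|s-s_\theta\|$, we have $\|S[a]\|\le\kappa_HE[a^2]$. Now apply (10) and (11).

*Second bound.* Extend $S$ by $S(1,\cdot)=0$. Then $\|S[h]\|\le\kappa$ for bounded probability densities $h$ relative to $F_\theta$, and by continuity for square-integrable ones. A centred $a$ equals $\frac12E|a|\,(h-h')$ for two such densities. With $\bar h=(h+h')/2$,
$$S[h-h']=2S[h]+2S[h']-4S[\bar h].$$
Hence $\|S[a]\|\le2\kappa(E|a|)^2\le2\kappa E[a^2]$. Apply (10) and (11) again.

*Third bound.* Let $P=\sum_{i,j}S_{ii}(\chi_j,\chi_j)$ and $Q=\sum_{i,j}S_{ij}(\chi_i,\chi_j)$. Summing (8) over $i<j$ gives
$$P-Q\ge p(p-1)(1-4\bar K)/8.$$
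For densities $h,h'$, the identity $S(h,h')=2S[\bar h]-\frac12S[h]-\frac12S[h']$ gives $\|S(h,h')\|\le3\kappa$.

Suppose first that $\chi$ is constant on the cells of a finite partition. Expanding it in normalized indicators gives
$$S(\chi_i,\chi_j)=E[k(X,X')\chi_i(X)\chi_j(X')],$$
where $X,X'$ are independent with law $F_\theta$, and $k$ is a matrix kernel with $\|k\|\le3\kappa$. By the covariance bound in (10),
$$|P|\le3\kappa p\,E|\chi^T(X)\chi(X')|\le3\kappa p^{3/2}(1-e),\qquad |Q|\le3\kappa(E|\chi|)^2\le3\kappa p(1-e).$$
A general $\chi$ is an $L^2$ limit of its conditional expectations on finite partitions, and these obey the same covariance bound. So the two inequalities always hold. Dividing by $3p(\sqrt p+1)(1-e)$ finishes the proof. ∎

### A.5 Proof of Corollary 4

The Wald metric dominates $e\mathcal I$, so it is complete. As $\Theta$ is not compact, the Bonnet–Myers theorem gives $\inf K\le0$. Theorem 3 yields the first two bounds. Its proof also gives $\kappa>0$, which is the assertion about $\Delta_T$ for fixed $\theta$ and $H$. Lemma 7 gives the assertion about $d_T$.

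For the last bound we use the following consequence of Zhang (2020, Theorems 2.1 and 2.2), which refines results of Gromov, Lawson and Llarull. *If a complete noncompact spin $p$-manifold admits a smooth 1-Lipschitz map of nonzero degree to the unit $p$-sphere, constant outside a compact set, then its scalar curvature cannot exceed $p(p-1)$ everywhere.*

In a location model, the Wald metric on the spin manifold $\mathbb R^p$ dominates a positive multiple of the Euclidean metric. If $\inf\bar K>0$, rescale it so that $\bar K\ge2$. Take a smooth map $g$ of degree one to the sphere, constant outside a ball. For large $L$, the map $g(\cdot/L)$ is 1-Lipschitz, which is a contradiction. Hence $\inf\bar K\le0$, and Theorem 3 applies. ∎

### A.6 Proof of Theorem 5

The lower bounds follow from Corollary 4. The constructions are equivariant, so we work at $F_0$. There $E[\psi\psi^T]=I$ and $E[\psi X^T]=E[D\psi]=\sqrt e\,I$, and $\sqrt e\,\theta$ is a normal coordinate.

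Let $\mathcal B$ be the smooth functions that are bounded together with all their derivatives. Let $\mathcal B_0$ consist of those orthogonal to $1,x_1,\dots,x_p$. For $\phi\in\mathcal B$, put
$$m_\phi(G)=\int\phi(x-T_\beta(G))\,dG(x).$$
This is a translation invariant element of $\mathcal A$, with influence function
$$\phi(x-T_\beta)-m_\phi-m_{\nabla\phi}^T\,m_{D\psi}^{-1}\,\psi(x-T_\beta).$$
For $\phi\in\mathcal B_0$ this equals $\phi$ at $F_0$, since $E\nabla\phi=E[\phi X]=0$. Hence
$$m_\phi(G)=\int\phi\,d(G-F_0)+O(\tau^2).\tag{12}$$
If $T-T_\beta$ is a polynomial in finitely many $m_\phi$, the influence function formula shows that $\Omega$ is a smooth function of finitely many $m_\phi$. Because $m_\psi=0$, we can subtract constants and linear combinations of the $\psi_i$, and so take all these $\phi$ in $\mathcal B_0$.

Fix $\zeta\in\mathcal B_0^p$ with $E[\zeta\psi^T]=I$, and let $z=m_\zeta$.

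*Step 1: the quadratic correction.* At a density $g$, the gradient of $\sqrt e\,T_\beta$ is $\sqrt e\,m_{D\psi}^{-1}\psi(x-T_\beta)\sqrt g$. In the direction $\psi_j$, the functional $T_\beta$ moves along the $j$th axis with speed $e^{-1/2}$, and $m_{D\psi}$ is stationary by parity. Differentiating and centring gives $B_{ij}=b_{ij}$, with $b$ as in (3).

The functions $b_{ij}$ are even and centred. So they lie in $\mathcal B_0$ and are orthogonal to $\psi$. The Hessian of $\sum_km_{b_{ik}}z_k$, applied to $\psi_j$, is therefore $b_{ij}$. It follows that
$$T_1=T_\beta-e^{-1/2}m_b\,z$$
has $B=0$. By (6), $\nabla\Omega=0$ on the model.

Write $\Omega$ as a smooth function of $m_{\phi_1},\dots,m_{\phi_N}$ with linearly independent $\phi_l\in\mathcal B_0$. Its linear part vanishes, so $\Omega=S_1+O(\tau^3)$ for a homogeneous quadratic polynomial $S_1$ in these functionals. In particular $\Delta_{T_1}=O(\tau^2)$.

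*Step 2: prescribing the second-order term.* Let $S_*$ be a symmetric matrix of homogeneous quadratic polynomials in finitely many $m_\phi$, $\phi\in\mathcal B_0$. Suppose that, for some real $\eta$, substituting $m_\phi=E[\phi\psi_t]$ turns $S_*$ into
$$\tfrac14(|t|^2I+tt^T)-\eta(|t|^2I+2tt^T).\tag{13}$$
We show that a cubic correction gives $\Omega=S_*+O(\tau^3)$.

Choose a basis for the span of $\zeta$ and of all the functions involved. We may take it to consist of $\zeta_1,\dots,\zeta_p$ and of functions orthogonal to $\psi$. Call the corresponding functionals $(z,w)$. The substitution above is then $(z,w)=(t,0)$. By (7), with $B=0$ and $R=0$,
$$(S_*-S_1)(z,0)=-DC(z)-DC^T(z)-\eta(|z|^2I+2zz^T).$$
The remaining terms of $S_*-S_1$ have entries $y_{ij}(w)+\sum_ka_{ijk}(w)z_k$, with $y$ quadratic and $a$ linear. By (5), the homogeneous cubic
$$q=-C(z)-\tfrac\eta2|z|^2z+\Pi(z;y(w),a(w))$$
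satisfies $D_zq+D_zq^T=S_*-S_1$. On the model, $L_iz_j=\delta_{ij}$ and $L_iw=0$. So (4) shows that $T_1+e^{-1/2}q$ has $\Omega=S_*+O(\tau^3)$.

For example, $\eta=1/4$ allows $S_*=-zz^T/4$, as mentioned in Section 8.

*Step 3: Hellinger neighbourhoods.* Take
$$S_*=\tfrac1{16}(|z|^2I-2zz^T).$$
This satisfies (13) with $\eta=3/16$, and its eigenvalues are $\pm|z|^2/16$. By (12) and the Cauchy–Schwarz inequality,
$$|z|\le\|E[\zeta\zeta^T]\|^{1/2}\rho+O(\rho^2).$$
Hence $\kappa_H\le\|E[\zeta\zeta^T]\|/16$.

The space $\mathcal B_0$ is dense in the orthogonal complement of $1,x_1,\dots,x_p$. We can therefore let $\zeta$ approach $(\psi-\sqrt e\,x)/(1-e)$ in $L^2$, renormalizing to keep $E[\zeta\psi^T]=I$. The limit has covariance $I/(1-e)$, which proves part 1.

*Step 4: gross-error neighbourhoods.* Let $X,X'$ be independent standard normal vectors. Put $\hat x=x/|x|$, $R=|X|$ and $W=\hat X^T\hat X'$. Let $P$ be an odd polynomial with $|P|\le1$ on $[-1,1]$. Let $v\in C_c^\infty(0,\infty)$ satisfy $|v|\le1$ and $E[Rv(R)]=0$.

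The kernel
$$k(x,x')=P(\hat x^T\hat x')\,v(|x|)\,v(|x'|)$$
is bounded by one. It is a finite sum $\sum_l\alpha_l\phi_l(x)\phi_l(x')$ with $\phi_l\in\mathcal B_0$. With $\ell_v=E[v(R)|\psi(X)|]$, rotation invariance gives
$$\sum_l\alpha_l(E[\phi_l\psi_t])^2=\frac{|t|^2}p\,E[WP(W)]\,\ell_v^2.$$
Consequently (13) holds with $\eta=1/8$ for
$$S_*=A\sum_l\alpha_lm_{\phi_l}^2\,I,\qquad A=\frac p{8E[WP(W)]\,\ell_v^2},$$
provided the denominator is nonzero. By (12), $\Omega(G_{\varepsilon,H})=A\varepsilon^2\iint k\,dH\,dH\;I+O(\varepsilon^3)$ uniformly in $H$. Hence $\kappa_C\le|A|$.

Letting $P$ approximate the sign function makes $E[WP(W)]$ approach $E|W|=E|X_1|/ER\ge\sqrt{2/(\pi p)}$.

Let $r_0$ be the median of the size-biased law of $R$. The function $\operatorname{sign}(r_0-r)$ satisfies the linear constraint on $v$. It is an $L^2$ limit of admissible functions: smooth it, restore the constraint with a small multiple of a fixed bump function, and rescale. Under the size-biased law, $Y=R^2/2$ is gamma with shape $a=(p+1)/2$. So $\ell_v$ approaches
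$$\ell=(1+2\beta)^{(p+2)/4}\,(ER)\,E\big|\exp(-\beta Y)-\exp(-\beta r_0^2/2)\big|.$$

The events $\{Y\le a-\sqrt a/2\}$ and $\{Y\ge a\}$ have positive probability for every $p$. By the central limit theorem, these probabilities exceed an absolute constant $\pi_0>0$. The last expectation is therefore at least $\pi_0\exp(-\beta a)\beta\sqrt a/2$. Using $(ER)^2\ge2p/\pi$ and $\log(1+2\beta)\ge2\beta-2\beta^2$, we obtain
$$\ell^2\ge\frac{\pi_0^2}{2\pi}\,p\,a\beta^2\exp(-2a\beta^2).$$

By (2), $1-e\le(p+2)\beta^2/2\le\frac43a\beta^2$. If $e\ge1/2$, then (2) also gives $\frac{p+2}2\beta^2/(1+\beta)^2\le\log2$. This implies $1+\beta<2.5$, and then $a\beta^2<5$. So $\ell^2$ is at least an absolute positive multiple of $p(1-e)$, which proves part 2. ∎

### A.7 Proof of Theorem 6

Let $\Delta$ be the supremum for a given $T$. We may assume $\Delta<1$. The matrix $\Sigma$ is constant; put $U=\Sigma^{-1/2}T$. By equivariance, the Gram matrix $\Gamma$ of $\nabla U$ has eigenvalues in $[1-\Delta,1+\Delta]$ at every point within distance $r$ of the model.

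For a unit vector $v$, the vector field $\sum_i(\Gamma^{-1}v)_i\nabla U_i$ has norm at most $(1-\Delta)^{-1/2}$. Its flow $\gamma_v$ from $s_0$ satisfies $U(\gamma_v(t))=tv$.

*The bound for fixed $r$.* The flow exists up to time $t=r\sqrt{1-\Delta}$ and stays in the geodesic ball of radius $r$, which is convex. Take three coplanar vectors $v$ at mutual angles $2\pi/3$. Since $U$ is $\sqrt{1+\Delta}$-Lipschitz on the ball, the three endpoints are at mutual geodesic distances at least
$$\sqrt3\,r\sqrt{\frac{1-\Delta}{1+\Delta}}\ge\sqrt3\,r(1-\Delta).$$

Put $\alpha=r/2\le1$. Three unit vectors within angle $\alpha$ of a common direction have a sum of norm at least $3\cos\alpha$. So two of them form an angle $\omega$ with $\sin(\omega/2)\le\frac{\sqrt3}2\sin\alpha$. On $\mathbb S$ the corresponding distance is
$$2\omega\le4\arcsin\Big(\frac{\sqrt3}2\sin\alpha\Big)=2\sqrt3\int_0^\alpha\Big(1+\frac{\tan^2x}4\Big)^{-1/2}dx\le\sqrt3\,r\Big(1-\frac{r^2}{96}\Big).$$
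The last step uses $1+\frac14\tan^2x\ge1+\frac{x^2}4+\frac{x^4}6\ge(1-\frac{x^2}8)^{-2}$ on $[0,1]$. Hence $\Delta\ge r^2/96$.

*The limit.* Reparametrize linearly so that $\mathcal I=I$. Then $eI\le\Sigma^{-1}\le I$. We may assume $\Delta\le r$, and all remainders below are uniform in $T$.

Fix $L$ and $l$ with $L\sqrt{1-e}<l<1$. Let $\mathcal P$ be the affine tangent plane of the model at $s_0$. Let $\mathcal K$ consist of the points of $\mathbb S$ within $3Lr$ of $s_0$ and within $lr$ of $\mathcal P$. For small $r$, the arc joining two points of $\mathcal K$ stays within $lr+O(r^2)<r$ of the model, so the Lipschitz bound applies to them.

Suppose that $t\le Lr\sqrt{1-\Delta}$ and that $\gamma_v$ has remained in $\mathcal K$ up to time $t$. Put
$$\xi=\gamma_v(t)-s_0,\qquad a=\langle\xi,u_0\sqrt{f_0}\rangle,\qquad \theta=a-t\Sigma^{-1/2}v.$$
Then $\|\xi\|^2\le t^2+O(r^3)$ and $|\theta|\le2Lr$, so $s_\theta\in\mathcal K$. The Lipschitz bound between $\gamma_v(t)$ and $s_\theta$ gives
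$$t^2-2(a-\theta)^T\theta\le|tv-\Sigma^{-1/2}\theta|^2\le t^2-2a^T\theta+|\theta|^2+O(r^3).$$
Therefore $|\theta|^2=O(r^3)$, and so $|a|^2\ge et^2-o(r^2)$. The squared distance from $\gamma_v(t)$ to $\mathcal P$ is
$$\|\xi\|^2-|a|^2\le(1-e)L^2r^2+o(r^2)<l^2r^2.$$
By continuity, the flow stays in $\mathcal K$ up to time $Lr\sqrt{1-\Delta}$.

The three-point argument now applies with $Lr$ in place of $r$, and gives $\Delta\ge L^2r^2/96$. Let $L$ increase to $(1-e)^{-1/2}$. The upper bound for the normal mean follows from Theorem 5. ∎
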